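# Limits of Marginal Quantization for Entropic Optimal Transport Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

An entropic optimal transport plan between continuous marginals is usually computed after replacing each marginal by finitely many weighted points. Wang, Wang and Shafto proposed to choose the points by minimizing a $k$-Wasserstein distance to each marginal separately. We study the accuracy of this reduction for compactly supported marginals in $\mathbb R^d$, smooth costs and fixed regularization.

We bound the $k$-th power of the Wasserstein error of the plan by the order-$k$ Zolotarev errors of the marginals. When both supports are disconnected, the bound is sharp up to a constant in the worst case over costs. Optimal quantizers always give a plan as accurate as its marginals, up to a constant, if and only if $k=1$ or $k=2$. For every other $k>1$ and $d>2k$, there are continuous densities on two cubes for which, for infinitely many $m$, $m$ optimal points give a worse plan than $m^{1/k+o(1)}$ i.i.d. samples do on average. Moment matching repairs the reduction using a constant factor more points. On the line, the best such factor for discretizations independent of the cost is exactly $\lceil k/2\rceil$.

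## 1 Introduction

Entropic optimal transport (EOT) couples two probability distributions by minimizing a transport cost plus an entropy penalty (Cuturi, 2013). Numerical solvers work with finitely supported marginals and evaluate the cost at every pair of support points. It is therefore desirable to use few points, and to reuse them when the cost changes.

Wang et al. (2021) address this with Efficient Discretizations of Optimal Transport (EDOT). They measure the error of the plan in the Wasserstein distance $W_k$ and reduce its minimization to one quantization problem for each marginal. Their Proposition 2.1 supports the reduction for regularized versions of $W_k$, with a constant that depends on the regularizer. In their experiments, where $k=2$, a few optimized points outperform many i.i.d. samples. Quantized marginals are also used by Beugnot et al. (2021) and Fuchs et al. (2026).

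Later stability results do not decide whether this reduction loses accuracy. Eckstein and Nutz (2022) show that the plan is Hölder continuous in its marginals for $W_k$, with exponent $1/(k+1)$ for bounded Lipschitz costs. Deligiannidis et al. (2024) prove Lipschitz continuity for $W_1$, which gives the exponent $1/k$ on bounded sets. The reduction needs exponent $1$, but only for optimally chosen points.

In Sec. 2, we bound the plan error by a Zolotarev distance between the marginals, and prove a matching lower bound for disconnected supports. In Sec. 3, we show that optimal quantizers attain exponent $1$ for all compactly supported marginals exactly when $k\in\{1,2\}$. For the other values of $k$, the exponent $1/k$ cannot be improved. Sec. 4 bounds the number of additional points needed to repair the reduction, and determines it on the line. In Sec. 5, we show that in high dimension i.i.d. sampling is polynomially better than optimal quantization on our examples. Proofs are in the appendices.

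## 2 Error of a Discretized Plan

Let $X,Y\subset\mathbb R^d$ be compact convex sets with nonempty interior, and let $\mu\in\mathcal P(X)$, $\nu\in\mathcal P(Y)$. Write $\mathcal P_m(X)$ for the probability measures supported on at most $m$ points of $X$. Fix real numbers $k\ge1$ and $\lambda>0$. All distances are Euclidean. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

For a smooth cost $c$, the EOT plan is
$$\gamma_\lambda(\mu,\nu)=\operatorname*{argmin}_{\pi\in\Pi(\mu,\nu)}\ \langle c,\pi\rangle+\lambda\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu).$$
The *plan error* of approximations $\mu'\in\mathcal P(X)$ and $\nu'\in\mathcal P(Y)$ is
$$E_c(\mu',\nu')=W_k^k\big(\gamma_\lambda(\mu,\nu),\gamma_\lambda(\mu',\nu')\big).$$
Projecting onto each factor gives
$$E_c(\mu',\nu')\ge\max\{W_k^k(\mu,\mu'),\,W_k^k(\nu,\nu')\}.\tag{1}$$
The objective $\Omega_{k,\rho}$ of Wang et al. adds the two marginal errors to $\rho E_c$, so it lies between $\rho E_c$ and $(\rho+2)E_c$. Optimizing the marginals separately loses only a constant factor if the optimizers satisfy
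$$E_c(\mu',\nu')\le C\,[W_k^k(\mu,\mu')+W_k^k(\nu,\nu')].\tag{2}$$

Their Proposition 2.1 has the form (2), with each $W_k^k$ replaced by $W_{k,\zeta}^k$, the transport cost of the coupling regularized with parameter $\zeta$. For $\mu'\in\mathcal P_m(X)$ the entropy term of any coupling is at most $\log m$, so
$$0\le W_{k,\zeta}^k(\mu,\mu')-W_k^k(\mu,\mu')\le\zeta\log m.\tag{3}$$
A constant uniform in $\zeta$ would therefore imply (2).

**The Zolotarev Distance.** Put $\ell=\lceil k\rceil-1$. For a function $f$ on a Euclidean space, let
$$\|f\|_k=\max\Big\{\max_{0\le j\le\ell}\ \sup_z\|D^jf(z)\|,\ \ \sup_{z\ne z'}\frac{\|D^\ell f(z)-D^\ell f(z')\|}{|z-z'|^{k-\ell}}\Big\},$$
with operator norms on the derivatives. We use the bounded version of the distance of Zolotarev (1976):
$$Z_k(\mu,\mu')=\sup_{\|f\|_k\le1}\int f\,d(\mu-\mu').$$
By mollification, the supremum may be restricted to smooth $f$. The test functions are $1$-Lipschitz, so $Z_k\le W_1\le W_k$.

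A discretization that will be reused is judged by its worst error,
$$E_*(\mu',\nu')=\sup\{E_c(\mu',\nu'):\ c\in\mathcal C^\infty(\mathbb R^{2d}),\ \|c\|_k\le1\}.$$
The plan depends only on the restriction of $c/\lambda$ to $X\times Y$. Since $\lambda$ is arbitrary, our upper bounds on $E_*$ apply to every smooth cost, with a constant depending on that cost.

**Theorem 2.1.** *Let $\Delta=Z_k(\mu,\mu')+Z_k(\nu,\nu')$.*

*(a) There is $C=C(k,\lambda,X,Y)$ such that $E_*(\mu',\nu')\le C\Delta$ for all $\mu,\nu,\mu',\nu'$.*

*(b) If $\mu$ and $\nu$ both have disconnected supports, there is $\kappa=\kappa(k,\lambda,\mu,\nu)>0$ such that $E_*(\mu',\nu')\ge\kappa\Delta$ for all $\mu',\nu'$.*

Thus, when each marginal has two separated clusters, the quantity to minimize on each marginal is $Z_k$. Part (a) also contains the known bound with exponent $1/k$:
$$E_*(\mu',\nu')\le C\,[W_k(\mu,\mu')+W_k(\nu,\nu')].\tag{4}$$

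One ingredient of (a) is the stability of EOT potentials against smooth test functions, as in Luise et al. (2019) and Carlier et al. (2024). The other is the following comparison.

**Proposition 2.2.** *For every real $k\ge1$ and all probability measures $P,Q$ on a compact set $K\subset\mathbb R^p$ of diameter at most $D$,*
$$W_k^k(P,Q)\le C(k,p,D)\,Z_k(P,Q).$$

Inequalities of this kind were proved by Rio (2009) on the line, and by Bołbotowski and Bouchitté (2025) for $k=2$ in every dimension. We know of no reference for general $k$ and $p$. Our proof inserts a smooth function between two Kantorovich potentials, in the spirit of the lemma of Ilmanen (1993). It does so by averaging at a variable scale, an idea that goes back to Whitney (1934).

## 3 Optimal Quantizers

Let
$$e_m(\mu)=\min_{\mu'\in\mathcal P_m(X)}W_k^k(\mu,\mu'),$$
and call a minimizer an *optimal $m$-point quantizer*. One always has $e_m(\mu)\le Cm^{-k/d}$, and this order is exact when $\mu$ has a bounded density (Graf and Luschgy, 2000).

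### 3.1 The Exponents One and Two

Call a coupling of $(x,x')$ *centered* if $\mathbb E[x\mid x']=x'$. Centering removes the first-order term of a Taylor expansion. This is a familiar property of quadratic quantizers (Pagès and Printems, 2003), which Eckstein and Nutz (2024) use to study the EOT value as $\lambda\to0$.

**Proposition 3.1.** *Let $1\le k\le2$. If $\pi_X\in\Pi(\mu,\mu')$ and $\pi_Y\in\Pi(\nu,\nu')$ are centered, then*
$$E_*(\mu',\nu')\le C(k,\lambda,X,Y)\Big[\int|x-x'|^k\,d\pi_X+\int|y-y'|^k\,d\pi_Y\Big].$$
*Moreover, (2) holds for all $\mu',\nu'$ when $k=1$, and for all optimal quantizers when $k=2$.*

By (1), at these two exponents no discretization of the same size improves on optimal quantization by more than a constant factor.

The proposition also applies to the objective $\widehat W_{2,\zeta}^2$ in Algorithm 1 of Wang et al., which includes the entropy term. Its exact gradient in the positions vanishes precisely when the regularized coupling is centered. At such points,
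$$E_*(\mu',\nu')\le C[W_{2,\zeta}^2(\mu,\mu')+W_{2,\zeta}^2(\nu,\nu')],$$
with $C$ independent of $\zeta$.

### 3.2 All Other Exponents

Let $S\subset X$ be the union of two disjoint closed $d$-dimensional cubes. For an integer $r\ge0$, let $\mathcal D_r$ be the set of strictly positive probability densities in $\mathcal C^r(S)$, with the $\mathcal C^r$ topology. This is a Baire space, so its residual subsets are dense.

**Theorem 3.2.** *Let $k>1$, $k\ne2$, and $c(x,y)=|x-y|^2$. Let $\nu$ have disconnected support. Fix any sequence $\nu_m\in\mathcal P(Y)$ and any positive sequence $\varepsilon_m\to0$. For $\mu$ with density in a residual subset of $\mathcal D_r$, there are infinitely many $m$ such that every optimal $m$-point quantizer $\mu_m$ of $\mu$ satisfies*
$$E_c(\mu_m,\nu_m)>\varepsilon_m\,m^{-(r+1)/d}.\tag{5}$$

Near any given density, the proof constructs two densities with the same optimal quantizer. Their true plans send different amounts of mass between the clusters, so one discrete plan cannot be close to both.

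Take $r=0$ and $\varepsilon_m=1/\log(m+1)$, and let $\nu_m$ be optimal quantizers of $\nu$. Both marginal errors are then $O(m^{-k/d})$, while the plan error exceeds $m^{-1/d}/\log(m+1)$ infinitely often. Together with Proposition 3.1, this gives the following.

**Corollary 3.3.** *In every dimension $d\ge1$, inequality (2) holds for the optimal quantizers of all compactly supported marginals and all smooth costs if and only if $k\in\{1,2\}$. This remains true if $C$ may depend on $\mu,\nu,c,\lambda$. For every other $k>1$, the distances on the right of (4) cannot be raised to any power larger than one, even for optimal quantizers.*

**Regularized Quantizers.** By (3) and compactness, minimizers of $W_{k,\zeta}^k(\mu,\cdot)$ over $\mathcal P_m(X)$ accumulate only at optimal quantizers as $\zeta\to0$. The plan error is continuous by (4). Hence, at each $m$ supplied by Theorem 3.2, inequality (5) also holds for these minimizers once $\zeta$ is small enough.

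### 3.3 An Example on Spheres

Theorem 3.2 concerns a subsequence of sizes. For $k>2$, an explicit smooth marginal fails at all large sizes. Here, as throughout, the points are chosen in the ambient set $X$.

**Proposition 3.4.** *Let $k>2$ and $d\ge2$. Let $\mu$ be uniform on two unit spheres bounding disjoint closed balls in $X$, and let $\nu$ have disconnected support. There are a smooth cost $c$ and $\kappa>0$ such that, for all large $m$, all optimal $m$-point quantizers $\mu_m$ and all $\nu'$,*
$$E_c(\mu_m,\nu')\ge\kappa\, m^{-2/(d-1)},\qquad\text{whereas}\qquad e_m(\mu)\le Cm^{-k/(d-1)}.$$

## 4 Improvement by Moment Matching

Theorem 2.1 suggests keeping the cells of an optimal quantizer and matching, in each cell, all moments of degree less than $k$. This applies the positive cubature of Tchakaloff (1957) cell by cell. Put
$$L=\begin{cases}1,&k\le2,\\ \lceil k/2\rceil,&k>2,\ d=1,\\ \binom{d+\ell}{d}+1,&k>2,\ d\ge2,\end{cases}\qquad\qquad L_*=\binom{d+\lceil k/2\rceil-1}{d}.$$

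**Theorem 4.1.** *(a) For all $\mu,\nu,m,n$ there are $\mu'\in\mathcal P_{Lm}(X)$ and $\nu'\in\mathcal P_{Ln}(Y)$, each constructed from its own marginal without reference to the cost, such that*
$$E_*(\mu',\nu')\le C(k,\lambda,X,Y)\,[e_m(\mu)+e_n(\nu)].$$

*(b) There are $\mu\in\mathcal P(X)$ and $m_j\to\infty$ such that, for every $\nu$ with disconnected support,*
$$\inf_{\mu',\nu'}\ \frac{E_*(\mu',\nu')}{e_{m_j}(\mu)}\longrightarrow\infty .$$
*The infimum is over all $\mu'$ supported on fewer than $L_*m_j$ points and all $\nu'\in\mathcal P(Y)$.*

Taking a two-point $\nu$ in (b) shows that $L$ in (a) cannot be replaced by any real number below $L_*$. The two factors agree when $d=1$ or $k\le2$.

For $1<k<2$, the repair consists of moving each point to the mean of its cell. For $k>2$, no rule that uses only $m$ points and ignores the cost achieves the bound in (a) for all marginals.

## 5 Comparison with I.I.D. Sampling

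Let $\hat\mu_N,\hat\nu_N$ be empirical measures of $N$ i.i.d. samples from each marginal. Their convergence rates are known in $W_k$ (Dereich et al., 2013) and against smooth test functions (Dudley, 1969; Kloeckner, 2020). Theorem 2.1 transfers the latter rates to plans.

**Proposition 5.1.** *Suppose that the supports of $\mu$ and $\nu$ each meet $O(2^{js})$ dyadic cubes of side $2^{-j}$, where $s>2k$. Then*
$$\mathbb E\,E_*(\hat\mu_N,\hat\nu_N)\le CN^{-k/s}.$$

**On Cubes.** Let $k>1$, $k\ne2$ and $d>2k$. Take the example preceding Corollary 3.3, with $\nu$ uniform on two disjoint cubes. Apply Proposition 5.1 with $s=d$. For infinitely many $m$, the plan built from $m$ optimal points per marginal has a larger error than the expected error from
$$N=\lceil C\,m^{1/k}(\log m)^{d/k}\rceil$$
samples per marginal.

No smaller power of $m$ is possible when $\mu$ has a bounded density. Indeed, optimal quantizers have plan error $O(m^{-1/d})$ by (4), while $N$ samples have plan error at least $\kappa N^{-k/d}$ by (1).

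**On Spheres.** In Proposition 3.4, take $Y=X$, $\nu=\mu$ and $d-1>2k$. For all large $m$, $\lceil Cm^{2/k}\rceil$ samples then have a smaller expected plan error than $m$ optimal points.

## 6 Conclusion

For compactly supported marginals, smooth costs and fixed regularization, we showed that separate optimal quantization is always within a constant of the best plan discretization exactly when $k\in\{1,2\}$. This supports the choice $k=2$ in the experiments of Wang et al. At other exponents, and in high dimension, it can lose polynomially to sampling. Moment matching restores the optimal order.

Our polynomial lower bounds and Theorem 4.1(b) use disconnected supports, and we make no corresponding claim for connected ones. We have not optimized the dependence of the constants on $\lambda$ or $d$.

## A Proof of Proposition 2.2

We use three standard facts throughout the appendices.

- The norm satisfies $\|fg\|_k\le C\|f\|_k\|g\|_k$.
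- If $F$ is smooth near a compact interval containing the range of $f$, then $\|F\circ f\|_k$ is bounded in terms of $F$, that interval and $\|f\|_k$.
- The Taylor polynomial of $f$ of degree $\ell$ at $a$ differs from $f(x)$ by at most $\|f\|_k|x-a|^k$.

By Kantorovich duality, $W_k^k(P,Q)$ is the supremum of $\int\phi\,dP-\int\psi\,dQ$ over continuous $\phi,\psi$ on $K$ with
$$\phi(z)-\psi(z')\le|z-z'|^k\qquad(z,z'\in K).\tag{6}$$
Adding an arbitrarily small constant to $\psi$, we may assume $\phi<\psi$. The set
$$\Sigma=\{(z,z')\in K^2:\phi(z)\ge\psi(z')\}$$
is then compact and misses the diagonal. If it is empty, the dual value is negative and there is nothing to prove. Otherwise we construct a smooth $f$ with $\phi\le f\le\psi$ on $K$.

**A Local Scale.** For $x\in\mathbb R^p$, put
$$R(x)=\min_{(z,z')\in\Sigma}\max\{|x-z|,|x-z'|\}.$$
This function is positive and $1$-Lipschitz. Write $K(x,t)=K\cap\bar B(x,t)$ and define
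$$u_-(x)=\min_{K(x,R(x))}\psi,\qquad u_+(x)=\max_{K(x,R(x))}\phi,$$
$$u(x)=\max\Big\{u_-(x),\ \max_{K(x,R(x)/2)}\phi\Big\},$$
where a maximum over the empty set is $-\infty$. Both terms defining $u$ are semicontinuous, so $u$ is Borel.

The set $K(x,R(x))$ contains both points of a pair in $\Sigma$, so $u_-\le u\le u_+$. By (6),
$$u(x)-u(x')\le u_+(x)-u_-(x')\le\big(R(x)+R(x')+|x-x'|\big)^k.\tag{7}$$
The set $K(x,R(x)/2)$ contains no such pair, so
$$\phi(z)\le u(x)\le\psi(z)\qquad\text{for }z\in K(x,R(x)/2).\tag{8}$$

**Averaging.** Fix a smooth $\chi\ge0$ that equals $1$ on $B(0,1/4)$ and is supported in $B(0,1/2)$. Put
$$w(x,z)=R(x)^{-p}\chi\Big(\frac{z-x}{R(x)}\Big),\qquad f(z)=\frac{\int u(x)w(x,z)\,dx}{\int w(x,z)\,dx}.$$
On the support of $w$ we have $\frac23R(z)\le R(x)\le2R(z)$ and $|x-z|\le R(z)$. If $|x-z|\le R(z)/5$, then $w(x,z)=R(x)^{-p}$. Consequently
$$\int w(x,z)\,dx\ge\kappa,\qquad\int\|D_z^jw(x,z)\|\,dx\le C_jR(z)^{-j}\quad(j\ge0).$$
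In particular $f$ is smooth, and (8) gives $\phi\le f\le\psi$ on $K$.

By (7), $|u(x)-u(z)|\le(4R(z))^k$ on the support of $w$. Fix $z$, subtract the constant $u(z)$ from both $u$ and $f$, and differentiate the quotient at $z$. This yields
$$\|D^jf(z)\|\le C_jR(z)^{k-j}\qquad(j\ge1).\tag{9}$$

**The Hölder Bound.** We claim that
$$\|D^\ell f(z)-D^\ell f(z')\|\le C|z-z'|^{k-\ell}.$$
For $k=1$ this follows from (9) with $j=1$. Let $k>1$.

If $|z-z'|\le R(z)/2$, then $R\ge|z-z'|$ on the segment from $z$ to $z'$. The claim follows from (9) with $j=\ell+1$, since $k-\ell-1\le0$. Otherwise $R(z),R(z')\le3|z-z'|$, and the claim follows from (9) with $j=\ell$.

Finally, fix $z_0\in K$. On $B(z_0,D+2)$ we have $R\le2D+2$, so (9) bounds the derivatives of orders $1,\dots,\max\{1,\ell\}$ there. Multiply $f-f(z_0)$ by a smooth cutoff that equals $1$ on $\bar B(z_0,D)$ and is supported in $B(z_0,D+1)$. The product has norm $\|\cdot\|_k\le C(k,p,D)$. Therefore
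$$\int\phi\,dP-\int\psi\,dQ\le\int f\,d(P-Q)\le C\,Z_k(P,Q).\qquad\square$$

## B Proof of Theorem 2.1

### B.1 The Upper Bound

Let $\|c\|_k\le1$. By EOT duality (see, e.g., Genevay et al., 2019),
$$\gamma:=\gamma_\lambda(\mu,\nu)=g\,(\mu\otimes\nu),\qquad g(x,y)=e^{\alpha(x)+\beta(y)-c(x,y)/\lambda},$$
for bounded potentials satisfying
$$\beta=T_\mu\alpha:=-\log\int e^{\alpha(x)-c(x,\cdot)/\lambda}d\mu(x),\qquad\alpha=T_\nu\beta:=-\log\int e^{\beta(y)-c(\cdot,y)/\lambda}d\nu(y).$$
These formulas define $\alpha,\beta$ on all of $\mathbb R^d$. Normalize them by $\int e^\alpha d\mu=1$. Primes denote the same objects for $(\mu',\nu')$.

**Lemma B.1.** *With $C=C(k,d,\lambda)$, we have*
$$\|\alpha\|_k,\ \|\beta\|_k,\ \|g\|_k\le C,\qquad \|\alpha-\alpha'\|_\infty+\|\beta-\beta'\|_\infty+\|g-g'\|_\infty\le C\Delta .$$

*Proof.* The normalization gives $|\beta|\le1/\lambda$, and then $|\alpha|\le2/\lambda$. Thus $e^{-\alpha}$ and $e^{-\beta}$ are bounded below and are averages of functions of bounded $\|\cdot\|_k$ norm. The first assertion follows.

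Testing $\mu-\mu'$ against $e^{\alpha'-c(\cdot,y)/\lambda}$ now gives $\|T_\mu\alpha'-T_{\mu'}\alpha'\|_\infty\le C\Delta$.

Let $\alpha_t=\alpha+t(\alpha'-\alpha)$. The derivative of $T_\mu\alpha_t(y)$ in $t$ is $-\int(\alpha'-\alpha)\,dP_{t,y}$, where $P_{t,y}$ is the probability measure proportional to $e^{\alpha_t-c(\cdot,y)/\lambda}\mu$. For every $y$, this measure dominates $e^{-2/\lambda}$ times the probability measure proportional to $e^{\alpha_t}\mu$. Writing $\operatorname{osc}=\sup-\inf$, we obtain
$$\operatorname{osc}(\beta-\beta')\le(1-e^{-2/\lambda})\operatorname{osc}(\alpha-\alpha')+C\Delta .$$
The same inequality holds with $\alpha$ and $\beta$ exchanged. Hence $\operatorname{osc}(\alpha-\alpha')\le C\Delta$.

The number $\log\int e^{\alpha'}d\mu$ lies between the infimum and the supremum of $\alpha'-\alpha$, because $\int e^\alpha d\mu=1$. It is also $O(\Delta)$, because $\int e^{\alpha'}d\mu'=1$. Thus $\|\alpha-\alpha'\|_\infty\le C\Delta$. Since $T_\mu$ is $1$-Lipschitz in the supremum norm, the bounds for $\beta$ and $g$ follow. $\square$

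For $F$ on $\mathbb R^{2d}$ with $\|F\|_k\le1$,
$$\int F\,d(\gamma-\gamma')=\int F(g-g')\,d\mu\,d\nu+\int Fg'\,d(\mu-\mu')\,d\nu+\int Fg'\,d\mu'\,d(\nu-\nu').$$
The first term is $O(\Delta)$ by Lemma B.1. The other two are $O(\Delta)$ because the sections of $Fg'$ have bounded $\|\cdot\|_k$ norm. So $Z_k(\gamma,\gamma')\le C\Delta$, and Proposition 2.2 on $X\times Y$ proves (a). $\square$

### B.2 The Lower Bound

Write $\operatorname{supp}\mu=S_1\sqcup S_2$ and $\operatorname{supp}\nu=T_1\sqcup T_2$ with nonempty compact pieces. Each piece has positive mass. Let $4\delta$ be the smaller of the two gaps, and let $U_i,V_j$ be the open $\delta$-neighborhoods of $S_i,T_j$.

Let $U\in\{U_1,U_2,\mathbb R^d\}$ and $V\in\{V_1,V_2,\mathbb R^d\}$. A point of $\operatorname{supp}\gamma$ must move a distance at least $\delta$ to enter or leave $U\times V$. Hence, for every probability measure $P$ on $X\times Y$,
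$$|\gamma(U\times V)-P(U\times V)|\le\delta^{-k}W_k^k(\gamma,P).\tag{10}$$

**Lemma B.2.** *For each smooth $f$ with $\|f\|_k\le1$, there is a smooth cost $c$ with $\|c\|_k\le1$ such that, for all $\mu',\nu'$,*
$$\Big|\int_{U_1}f\,d(\mu'-\mu)\Big|\le C(k,\lambda,\mu,\nu)\,E_c(\mu',\nu').$$

*Proof.* Fix smooth compactly supported $\chi$ and $\omega$ with $\chi=1$ on $U_1$, $\chi=0$ on $U_2$, $\omega=1$ on $V_1$ and $\omega=0$ on $V_2$. Let $\bar f$ be the $\mu$-average of $f$ on $S_1$, and put $f_1=\chi\cdot(f-\bar f)$.

Let $\Lambda(t)=1/(1+e^{-t})$, $q=\nu(T_1)$ and $b=\Lambda^{-1}(q)$. Define
$$v(x)=\Lambda^{-1}\big(q+\epsilon f_1(x)\big)-b,\qquad c(x,y)=-\lambda\,v(x)\,\omega(y).$$
We have $v=\epsilon f_1H(\epsilon f_1)$ for a function $H$ smooth near zero, so $\|v\|_k\le C\epsilon$ for small $\epsilon$. Fix $\epsilon>0$, independent of $f$, such that $v$ is defined and $\|c\|_k\le1$.

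Write $E=E_c(\mu',\nu')$. The left side of the lemma is at most $2$, so we may assume that $E$ is below a small constant. By (10),
$$\mu'(U_i)=\mu(U_i)+O(E),\qquad\nu'(V_j)=\nu(V_j)+O(E).$$
In particular these four masses are bounded below, and the remaining masses of $\mu'$ and $\nu'$ are $O(E)$.

By the product form of the plans, the conditional odds of $V_1$ against $V_2$ given $x$ are a constant multiple of $e^{v(x)}$. For $\gamma$, the constant is determined by $\nu(V_1)=q$. It equals $e^b$, because $\int\Lambda(v+b)\,d\mu=q$. It follows that $\gamma(U_i\times V_1)=q\mu(U_i)$.

Let $e^{b'}$ be the constant for $\gamma'$. Then (10) gives
$$\int_{U_i}\Lambda(v+b')\,d\mu'=\gamma'(U_i\times V_1)+O(E)=q\mu'(U_i)+O(E),\qquad i=1,2.$$
On $U_2$ we have $v=0$, so the case $i=2$ gives $b'=b+O(E)$. The case $i=1$ then gives $\epsilon\int_{U_1}f_1\,d\mu'=O(E)$. Finally,
$$\int_{U_1}f\,d(\mu'-\mu)=\int_{U_1}f_1\,d\mu'+\bar f\,\big(\mu'(U_1)-\mu(U_1)\big)=O(E).\qquad\square$$

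The lemma holds equally for $U_2$, and the $\mu'$-mass outside $U_1\cup U_2$ is $O(E_*)$. Taking the supremum over $f$ gives $Z_k(\mu,\mu')\le CE_*$. Exchanging the marginals proves (b). $\square$

## C Proofs for Section 3

### C.1 Proof of Proposition 3.1

For $k=1$, use $Z_1\le W_1$ and Theorem 2.1(a).

For $1<k\le2$ and $\|f\|_k\le1$,
$$|f(x)-f(x')-\nabla f(x')\cdot(x-x')|\le|x-x'|^k.$$
The linear term integrates to zero under a centered coupling. Thus $Z_k(\mu,\mu')\le\int|x-x'|^kd\pi_X$, and Theorem 2.1(a) applies.

For $k=2$, an optimal coupling with an optimal quantizer is centered. Otherwise, moving the atoms to their conditional means, which lie in $X$, would lower the cost. $\square$

### C.2 Proof of Theorem 3.2

For a finite set $A$, write $\Phi_\mu(A)=\int\operatorname{dist}(x,A)^kd\mu(x)$. We use the following facts (Graf and Luschgy, 2000, Sections 3 and 4), valid when $k>1$ and $\mu$ gives no mass to hyperplanes.

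The optimal $m$-point quantizers are exactly the nearest-point images of $\mu$ on the sets that minimize $\Phi_\mu$ subject to $|A|\le m$. Such an *optimal set* has exactly $m$ points. Each of its Voronoi cells $\mathcal V_a$ has positive mass, and
$$\int_{\mathcal V_a}|x-a|^{k-2}(x-a)\,d\mu(x)=0.\tag{11}$$
By (11), $a$ lies in the convex hull of $\mathcal V_a\cap\operatorname{supp}\mu$. In particular the constraint $A\subset X$ is automatic.

Fix $\mu$ with density in $\mathcal D_r$, let $S_1,S_2$ be the two cubes, and put $h=m^{-1/d}$. Constants below may depend on $\mu$, $\nu$ and the fixed parameters, but not on $m$ or on the mixing weight $\tau$ introduced later.

**Step 1: Regularity of Optimal Sets.** The next lemma is a variant of the separation and covering estimates of Gruber (2004).

**Lemma C.1.** *There is $\eta>0$ such that, for all large $m$ and every optimal set $A$, the open balls $B(a,6\eta h)$, $a\in A$, are disjoint and contained in $S$. Moreover, every point of $S$ is within $Ch$ of $A$.*

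*Proof.* Let $R=\max_{x\in S}\operatorname{dist}(x,A)$, attained at $x_0$. Comparing volumes gives $R\ge\kappa h$.

Adding $x_0$ to any nonempty subset of $A$ lowers $\Phi_\mu$ by at least
$$\mu(B(x_0,R/4))\,\big[(3R/4)^k-(R/4)^k\big]\ge\kappa R^{d+k}.$$
By optimality, deleting any $a\in A$ must therefore raise $\Phi_\mu$ by at least $\kappa R^{d+k}$.

If another point $a'\in A$ satisfies $|a-a'|\le R$, the deletion raises $\Phi_\mu$ by at most $CR^{d+k-1}|a-a'|$, because $\mathcal V_a\cap S\subset\bar B(a,R)$. So $A$ is $\kappa_1R$-separated for some constant $\kappa_1\in(0,1]$. Comparing volumes again gives $R\le Ch$.

For large $m$, each set $\mathcal V_a\cap S$ therefore lies in one cube, and so does $a$. Suppose that $a$ is at distance $t\le R$ from a face of this cube, with inner normal $n$. Take the $n$-component of (11).

Its negative part comes from a slab of width $t$ in $\bar B(a,R)$, and is at most $CtR^{d+k-2}$. For large $m$, the set $\mathcal V_a\cap S$ contains an orthant of $B(a,\kappa_1R/2)$ on which $(x-a)\cdot n\ge0$. So the positive part is at least $\kappa R^{d+k-1}$. Hence $t\ge\kappa R$, and the lemma follows. $\square$

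**Step 2: The Sensitivity of the Plan.** Let $\gamma=g\,(\mu\otimes\nu)$ be the true plan. Write $\operatorname{supp}\nu=T_1\sqcup T_2$ as in Appendix B.2, and let $I=\mathbf 1_{S_1\times T_1}$. There are bounded functions $u$ on $S$ and $v$ on $\operatorname{supp}\nu$ with
$$u(x)=\int(I-v)\,g\,d\nu(y),\qquad v(y)=\int(I-u)\,g\,d\mu(x).\tag{12}$$
To see this, substitute the first equation into the second. Since $g$ is bounded below, the resulting map of $v$ is a contraction in oscillation on bounded Borel functions modulo constants. Its fixed point solves the second equation up to an additive constant. Integrating both equations shows that this constant is zero.

Put $J(x,y)=I(x,y)-u(x)-v(y)$. By (12),
$$\int Jg\,d\nu(y)=0\ \ \text{for all }x\in S,\qquad\int Jg\,d\mu(x)=0\ \ \text{for all }y\in\operatorname{supp}\nu.\tag{13}$$

The function $u$ is smooth on each cube, and it is nonconstant on at least one of them. Indeed, suppose that $u=u_i$ on $S_i$ for $i=1,2$. With $I_1=\mathbf 1_{T_1}$ and $I_2=0$, the first identity in (13) becomes
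$$\int\big(I_i(y)-v(y)-u_i\big)\,e^{\beta(y)-|y|^2/\lambda}\,e^{2x\cdot y/\lambda}\,d\nu(y)=0\qquad(x\in S_i).$$
Uniqueness of the Laplace transform gives $I_i-v=u_i$ almost everywhere. Subtracting shows that $\mathbf 1_{T_1}$ is $\nu$-almost everywhere constant, which is false.

We may thus fix a ball $O\subset S$ and a unit vector $e$ with $\partial_eu\ge\kappa$ on $O$. By the covering estimate in Lemma C.1, $|A\cap O|\ge\kappa m$ for all large $m$.

**Step 3: Two Densities with the Same Quantizer.** Let $\xi_0$ have a smooth density supported in $B(0,1/2)$ and a nonzero mean. Let $\xi$ equal $2\xi_0$ with probability $q=1/(1+2^{k-1})$, and $-\xi_0$ otherwise. Then
$$\mathbb E\,|\xi|^{k-2}\xi=0,\qquad\mathbb E\,\xi=q\,(2-2^{k-1})\,\mathbb E\,\xi_0\ne0.$$
This is where $k\ne2$ is used. Since $k>1$, strict convexity shows that $0$ is the unique minimizer of $z\mapsto\mathbb E|\xi-z|^k$. Rotate $\xi$ so that its mean is a positive multiple of $e$.

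Fix an optimal set $A$ for $\mu$. Let $\sigma^+$ be the average, over $a\in A$, of the laws of $a+\eta h\xi$. Define $\sigma^-$ in the same way, but using $a-\eta h\xi$ for $a\in O$.

We claim that $A$ is the unique optimal set for each of $\sigma^\pm$. Let $|A'|\le m$, and let $n_a$ count the points of $A'$ in $B(a,6\eta h)$. Let $w_a$ be the mean of $\operatorname{dist}(\cdot,A')^k$ under the component at $a$, and put $w_*=(\eta h)^k\,\mathbb E|\xi|^k$. There are three cases.

- If no point of $A'$ is within $3\eta h$ of $a$, then $w_a\ge(2\eta h)^k>2w_*$.
- If such a point exists and $n_a=1$, it is the nearest point of $A'$ throughout the component. Thus $w_a\ge w_*$, with equality only if the point is $a$.
- If $n_a\ge2$, then $w_a>0\ge(2-n_a)w_*$.

In every case $w_a\ge(2-n_a)w_*$. Since $\sum_an_a\le m$, summing gives $\sum_aw_a\ge mw_*$, with equality only for $A'=A$. This proves the claim.

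For $0<\tau<1$, put
$$\mu^\pm=(1-\tau)\mu+\tau\sigma^\pm.$$
The functional $\Phi$ is linear in the measure, so $A$ is the unique optimal set for both $\mu^+$ and $\mu^-$. Each component of $\sigma^\pm$ lies in its own Voronoi cell, so the cell masses of $\mu^+$ and $\mu^-$ agree. Thus the two measures have the same unique optimal quantizer, which we call $\mu_m$.

Their densities lie in $\mathcal D_r$, within $C\tau h^{-r}$ of the density of $\mu$.

**Step 4: Separation of the True Plans.** Let $\gamma^\pm=g^\pm(\mu^\pm\otimes\nu)$ be the plans for $(\mu^\pm,\nu)$, with potentials $\alpha^\pm,\beta^\pm$.

One obtains $\mu^-$ from $\mu^+$ by moving mass at most $\tau$ a distance at most $2\eta h$ within the cubes. Hence $Z_k(\mu^+,\mu^-)\le C\tau h$. Also $Z_k(\mu^\pm,\mu)\le2\tau$. Lemma B.1, applied after cutting off and rescaling the cost, gives
$$\|\alpha^+-\alpha^-\|_\infty+\|\beta^+-\beta^-\|_\infty\le C\tau h,\qquad\|\beta^+-\beta\|_\infty+\|\gamma^--\gamma\|_{TV}\le C\tau.\tag{14}$$

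The plans $\gamma^\pm$ have the same second marginal, so
$$\int I\,d(\gamma^+-\gamma^-)=\underbrace{\int u\,d(\mu^+-\mu^-)}_{(a)}+\underbrace{\int Jg^+\,d(\mu^+-\mu^-)\,d\nu}_{(b)}+\underbrace{\int J\Big(\frac{g^+}{g^-}-1\Big)d\gamma^-}_{(c)}.$$
We estimate the three terms in turn.

(a) By Taylor's formula and Step 2, for large $m$ this term equals
$$\frac\tau m\sum_{a\in A\cap O}\big[2\eta h\,\nabla u(a)\cdot\mathbb E\xi+O(h^2)\big]\ge\kappa\tau h.$$

(b) By (13),
$$\int Jg^+d\nu(y)=e^{\alpha^+(x)-\alpha(x)}\int Jg\,\big(e^{\beta^+-\beta}-1\big)\,d\nu(y).$$
By (14) and Lemma B.1, this function of $x$ is $C\tau$-Lipschitz on each cube. The term is therefore $O(\tau^2h)$.

(c) Put $H(x,y)=(\alpha^+-\alpha^-)(x)+(\beta^+-\beta^-)(y)$. Then $g^+/g^--1=H+O(\tau^2h^2)$. By (13), $\int JH\,d\gamma=0$. By (14), replacing $\gamma$ with $\gamma^-$ changes this integral by $O(\tau^2h)$. So this term is also $O(\tau^2h)$.

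For $\tau$ below a fixed constant and $m$ large, we conclude that
$$\gamma^+(S_1\times T_1)-\gamma^-(S_1\times T_1)\ge\kappa\tau h.$$
Apply (10) to both plans, with $P=\gamma_\lambda(\mu_m,\nu_m)$. For at least one sign,
$$W_k^k\big(\gamma^\pm,\gamma_\lambda(\mu_m,\nu_m)\big)\ge\kappa\tau h.\tag{15}$$

**Step 5: The Category Argument.** Let $\mathcal G_m\subset\mathcal D_r$ be the set of densities whose optimal $m$-point quantizers all satisfy (5).

Its complement is closed. Indeed, if densities converge, any sequence of their optimal quantizers has a subsequence converging in the compact set $\mathcal P_m(X)$. The limit is an optimal quantizer of the limiting density, and the plan errors converge by (4).

Now take $\tau=\tau_0h^r$, with $\tau_0>0$ small and fixed. By (15), for all large $m$ one of the two densities from Step 3 belongs to $\mathcal G_m$. It is within $C\tau_0$ of the original density, which was arbitrary. Hence $\bigcup_{m\ge M}\mathcal G_m$ is open and dense for every $M$. The intersection of these sets is the required residual set. $\square$

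### C.3 Proof of Proposition 3.4

Put $s=d-1$, and center the first sphere $S_1$ at the origin. Covering the spheres by $m$ balls of radius $Cm^{-1/s}$ gives $e_m(\mu)\le Cm^{-k/s}$.

Let $A$ be an optimal set, and let $R$ be the largest distance from a point of $\operatorname{supp}\mu$ to $A$. Since $\kappa R^{s+k}\le e_m(\mu)$, we have $R\to0$. With $U_1$ as in Appendix B.2, for large $m$ the cells of the points in $A\cap U_1$ cover $S_1$ and miss the other sphere.

For such a point $a$, expand $1=|x|^2$ around $a$ and integrate against $|x-a|^{k-2}d\mu$ on $\mathcal V_a$. By (11),
$$1-|a|^2=\frac{\int_{\mathcal V_a}|x-a|^kd\mu}{\int_{\mathcal V_a}|x-a|^{k-2}d\mu}\ge\frac1{\mu(\mathcal V_a)}\int_{\mathcal V_a}|x-a|^2d\mu .$$
The last step is Chebyshev's association inequality for the increasing functions $t^{k-2}$ and $t^2$. Summing over cells gives
$$\int_{U_1}(1-|x|^2)\,d(\mu_m-\mu)\ge\int_{S_1}\operatorname{dist}(x,A)^2d\mu\ge\kappa m^{-2/s}.$$
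The final inequality holds because $m$ balls of radius $\kappa m^{-1/s}$ cover at most half of $S_1$ when $\kappa$ is small.

Apply Lemma B.2 to a fixed $f$ that equals a small positive multiple of $1-|x|^2$ on $U_1$. $\square$

## D Proof of Theorem 4.1

### D.1 The Construction

Let $\sum_iw_i\delta_{a_i}$ be an optimal $m$-point quantizer of $\mu$. Disintegrating an optimal coupling gives $\mu=\sum_iw_i\mu^i$ with
$$\sum_iw_i\int|x-a_i|^kd\mu^i=e_m(\mu).$$
It suffices to find $\tilde\mu^i\in\mathcal P_L(X)$ that has the same moments as $\mu^i$ up to degree $\ell$ and satisfies
$$\int|x-a_i|^kd\tilde\mu^i\le\int|x-a_i|^kd\mu^i.$$
Taylor expansion at each $a_i$ then gives $Z_k(\mu,\sum_iw_i\tilde\mu^i)\le2e_m(\mu)$. Treating $\nu$ in the same way and applying Theorem 2.1(a) proves (a).

**The Case $k\le2$.** Take the point mass at the mean of $\mu^i$ and use Jensen's inequality.

**The Case $k>2$, $d\ge2$.** Map $X$ into a space of dimension $\binom{d+\ell}d$ using $|x-a_i|^k$ and the nonconstant monomials of degree at most $\ell$. The $\mu^i$-mean of this map lies in the convex hull of its compact image. By Carathéodory's theorem it is a convex combination of at most $L$ image points.

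**The Case $k>2$, $d=1$.** We count zeros as in the theory of Tchebycheff systems (Karlin and Studden, 1966). Translate so that $a_i=0$. Let $\tilde\mu^i$ minimize $\int|x|^k$ among the probability measures on the interval $X$ with the prescribed moments.

Consider the convex set of vectors
$$\Big(\int x\,dP,\ \dots,\ \int x^\ell dP,\ \int|x|^kdP+t\Big),\qquad P\in\mathcal P(X),\ t\ge0.$$
The minimizer, with $t=0$, gives a boundary point. A supporting hyperplane there provides a nonzero function
$$G(x)=\theta|x|^k-Q(x),\qquad\theta\ge0,\quad\deg Q\le\ell,$$
that is nonnegative on $X$ and vanishes on the support of $\tilde\mu^i$. Suppose that $G$ has $n$ distinct zeros in $X$. Note that $\ell\in\{2L-2,2L-1\}$.

If $\theta=0$, the interior zeros are multiple. So $2n-2\le\ell$, which gives $n\le L$.

If $\theta>0$, then $G'$ vanishes between consecutive zeros and at each interior zero. For a zero at an endpoint of $X$, $G'$ vanishes at or beyond that endpoint, because $G\ge0$ on $X$ and $G'(x)\to\pm\infty$ as $x\to\pm\infty$. Thus $G'$ has at least $2n-1$ distinct zeros.

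On the other hand, $G^{(\ell)}$ is a positive multiple of $|x|^{k-\ell}(\operatorname{sgn}x)^\ell$ minus a constant. It has at most two zeros if $\ell$ is even and at most one if $\ell$ is odd, that is, at most $2L-\ell$ zeros. By Rolle's theorem, $G'$ has at most $2L-1$ zeros. Again $n\le L$. $\square$

### D.2 The Lower Bound

Put $t=\lceil k/2\rceil-1$. Then $2t<k$, and $L_*$ is the dimension of the space of polynomials of degree at most $t$. No nonzero polynomial in this space vanishes on the grid $F=\{0,\dots,t+1\}^d$.

Let $\xi_j$ be independent and uniform on $F$, and let $\delta_j=\theta^{j!}$ for a small $\theta>0$. After a translation, assume that $0$ is interior to $X$. Let $\mu$ be the law of $\sum_{j\ge1}\delta_j\xi_j$.

For $\theta$ small, this measure has disconnected support in $X$. The $j$-th partial sum takes $m_j=|F|^j$ values, which are $\delta_j/2$-separated. Using them as atoms gives
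$$e_{m_j}(\mu)\le C\delta_{j+1}^k.$$

Suppose that $\mu'$ is supported on fewer than $L_*m_j$ points. For one of these values $a$, the open ball $B(a,\delta_j/4)$ contains fewer than $L_*$ atoms of $\mu'$. Choose a polynomial $Q$ of degree at most $t$, with largest coefficient of modulus one, such that $Q((x-a)/\delta_{j+1})$ vanishes at those atoms.

Fix a smooth $\chi\ge0$ that equals $1$ on $B(0,1/8)$ and is supported in $B(0,1/4)$. Put
$$f(x)=\delta_{j+1}^{2t}\,Q\Big(\frac{x-a}{\delta_{j+1}}\Big)^2\chi\Big(\frac{x-a}{\delta_j}\Big).$$
Then $f\ge0$ and $\int f\,d\mu'=0$. The factor in front of $\chi$ is a polynomial in $x-a$ with bounded coefficients, so $\|f\|_k\le C\delta_j^{-k}$.

Given that the $j$-th partial sum equals $a$, the variable $(x-a)/\delta_{j+1}$ differs from $\xi_{j+1}$ by $o(1)$, uniformly. By compactness, $\mathbb E\,Q(\xi_{j+1})^2$ is bounded below over all normalized $Q$. So $\int f\,d\mu\ge\kappa\,\delta_{j+1}^{2t}/m_j$ for large $j$.

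Since $\delta_{j+1}=\delta_j^{j+1}$,
$$\frac{Z_k(\mu,\mu')}{e_{m_j}(\mu)}\ge\kappa\,|F|^{-j}\,\delta_j^{\,k-(j+1)(k-2t)}\longrightarrow\infty,$$
uniformly in $\mu'$. Theorem 2.1(b) completes the proof. $\square$

## E Proof of Proposition 5.1

We use the usual dyadic chaining argument. Let $\mathcal Q_j$ be the set of half-open dyadic cubes of side $2^{-j}$ that meet $\operatorname{supp}\mu$.

For $\|f\|_k\le1$, let $f_j$ equal, on each $Q\in\mathcal Q_j$, the Taylor polynomial of $f$ of degree $\ell$ at the center $a_Q$. Put $f_{-1}=0$. Then $|f-f_j|\le C2^{-jk}$ on $Q$.

On $Q$, the polynomial $f_j-f_{j-1}$ is therefore bounded by $C2^{-jk}$. By equivalence of norms, its coefficients in the variable $2^j(x-a_Q)$ are $O(2^{-jk})$. Each monomial $\varphi$ in that variable is bounded by one on $Q$, so
$$\mathbb E\Big|\int_Q\varphi\,d(\hat\mu_N-\mu)\Big|\le\sqrt{\mu(Q)/N}.$$
These monomials do not depend on $f$. Summing and applying the Cauchy–Schwarz inequality gives, for every $M\ge0$,
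$$\mathbb E\,Z_k(\mu,\hat\mu_N)\le C2^{-Mk}+C\sum_{j=0}^M2^{-jk}\sqrt{|\mathcal Q_j|/N}\le C2^{-Mk}+CN^{-1/2}2^{M(s/2-k)}.$$
The last step uses $s>2k$. Choosing $2^M$ within a factor of two of $N^{1/s}$ bounds this by $CN^{-k/s}$. The same holds for $\nu$, and Theorem 2.1(a) applies. $\square$

## References

Beugnot, G., Genevay, A., Greenewald, K., and Solomon, J. Improving approximate optimal transport distances using quantization. arXiv:2102.12731, 2021.

Bołbotowski, K. and Bouchitté, G. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. Preprint, 2025.

Carlier, G., Chizat, L., and Laborde, M. Displacement smoothness of entropic optimal transport. *ESAIM Control Optim. Calc. Var.*, 30, 2024.

Cuturi, M. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.

Deligiannidis, G., De Bortoli, V., and Doucet, A. Quantitative uniform stability of the iterative proportional fitting procedure. *Ann. Appl. Probab.*, 34, 2024.

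Dereich, S., Scheutzow, M., and Schottstedt, R. Constructive quantization: Approximation by empirical measures. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 2013.

Dudley, R. M. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40, 1969.

Eckstein, S. and Nutz, M. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.*, 54, 2022.

Eckstein, S. and Nutz, M. Convergence rates for regularized optimal transport via quantization. *Math. Oper. Res.*, 49, 2024.

Fuchs, T., Kalinke, F., and Klein, N. QDSB: Quantized diffusion Schrödinger bridges. arXiv:2605.11983, 2026.

Genevay, A., Chizat, L., Bach, F., Cuturi, M., and Peyré, G. Sample complexity of Sinkhorn divergences. *AISTATS*, 2019.

Graf, S. and Luschgy, H. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

Gruber, P. M. Optimum quantization and its applications. *Adv. Math.*, 186, 2004.

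Ilmanen, T. The level-set flow on a manifold. *Proc. Sympos. Pure Math.*, 54, 1993.

Karlin, S. and Studden, W. J. *Tchebycheff Systems*. Interscience, 1966.

Kloeckner, B. Empirical measures: Regularity is a counter-curse to dimensionality. *ESAIM Probab. Stat.*, 24, 2020.

Luise, G., Salzo, S., Pontil, M., and Ciliberto, C. Sinkhorn barycenters with free support via Frank–Wolfe algorithm. *NeurIPS*, 2019.

Pagès, G. and Printems, J. Optimal quadratic quantization for numerics: The Gaussian case. *Monte Carlo Methods Appl.*, 9, 2003.

Rio, E. Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.*, 45, 2009.

Tchakaloff, V. Formules de cubatures mécaniques à coefficients non négatifs. *Bull. Sci. Math.*, 81, 1957.

Wang, J., Wang, P., and Shafto, P. Efficient discretizations of optimal transport. arXiv:2102.07956, 2021.

Whitney, H. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36, 1934.

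Zolotarev, V. M. Metric distances in spaces of random variables and their distributions. *Mat. Sb.*, 101, 1976.
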